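# Batch sojourn-times in polling systems with Markovian batch arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batches of customers arrive at a cyclic polling system according to a Markovian arrival process with finitely many phases, and one batch may place customers in several queues. For every mixture of exhaustive and locally-gated queues, and for globally-gated service, we derive the exact Laplace–Stieltjes transform of the steady-state time needed to complete a batch. Finite means and a load $\rho<1$ suffice. Earlier formulas require Poisson arrivals. We then assume exponential moments and let $\rho\uparrow1$ by speeding up the arrival process. A formula built on a scalar infinite product gives the transform with error $O((1-\rho)^{\alpha+1})$ on a disc with radius of order $1-\rho$, where $\alpha>0$ is explicit and proportional to the mean total switch-over time. Consequently, finite linear systems give the mean with error $O((1-\rho)^{\alpha})$. A two-queue example with Erlang arrivals shows that this exponent cannot be improved in general.

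## 1 Introduction

In a polling system one server attends several queues in turn and loses time whenever it moves between them. Such systems describe production lines, warehouses and communication networks [4]. Often one request creates customers in several queues at once, and it is complete only when all of them have been served. The time this takes is the *batch sojourn-time*. Its exact analysis has so far assumed that requests form a Poisson process.

The applications put forward by van der Gaast, de Koster and Adan [8] show why this is restrictive. In lot scheduling, orders triggered by downstream inventories are more regular than Poisson. In milkrun order picking, the rate and the composition of orders change between quiet and busy spells. At a web server, page requests come in bursts. Markovian arrival processes cover all three situations. They include phase-type renewal processes, Markov-modulated Poisson processes and their superpositions, and they can approximate any marked point process [2].

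For Poisson batches, Levy and Sidi [10] compute mean waiting times and van der Mei [11] finds heavy-traffic limits. The paper [8] gives the Laplace–Stieltjes transform (LST) of the batch sojourn-time under exhaustive, locally-gated and globally-gated service. It also extends the Mean Value Analysis (MVA) of [18], which obtains means from a finite linear system. Engels et al. [7] study Poisson batches on a circle. Exact transforms in this area rest on the branching property [13], which persists for Lévy input [5] but fails when arrivals are modulated.

Beyond Poisson input, Bertsimas and Mourtzinou [3] prove decomposition results for mixed generalized Erlang arrivals. Van der Mei and Winands [12] find the leading heavy-traffic term of the mean delay for gated queues with renewal arrivals. Saffer and Telek [14] derive queue-length equations for independent batch Markovian streams, and Saffer, Telek and Horváth [15] treat gated queues with Markov-modulated fluid input. Related vector-valued functional equations are solved by iteration in [6]. These papers do not consider batch sojourn-times.

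This paper extends both the transform results and the mean value results of [8] to Markovian arrivals. There are three contributions.

1. We obtain the exact LST for any mixture of exhaustive and locally-gated queues (Theorem 2) and for globally-gated service (Theorem 4), assuming only finite means and $\rho<1$. As in [8], it is a finite expression in the transforms at embedded epochs, which are limits of explicit iterations. For Poisson input it also corrects formulas of [8] when a batch can join several queues (Remarks 1 and 2).
2. Under exponential moment conditions and for $\rho$ near one, we reduce the LST to a formula built on a scalar infinite product, with error $O((1-\rho)^{\alpha+1})$ for arguments of order $1-\rho$ (Theorems 3 and 4). The $n$th moment then follows from finite linear systems with error $O((1-\rho)^{\alpha+1-n})$. A heavy-traffic limit leaves an error $o((1-\rho)^{-1})$ in the mean, whereas here the error tends to zero.
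3. We exhibit gated two-queue systems in which the mean contains a term of exact order $(1-\rho)^\alpha$ with $\alpha$ non-integer (Theorem 5). For these, no finite linear system with coefficients meromorphic at $\rho=1$ gives the exact mean, or even a smaller order of error.

Section 2 introduces the model. Section 3 treats exhaustive and locally-gated service, and Section 4 globally-gated service. Section 5 contains the example, and Section 6 concludes.

## 2 Model description

One server visits $Q_1,\dots,Q_N$, $N\ge2$, in cyclic order. Queue indices are taken modulo $N$, and each queue is served in order of arrival. The visit $V_j$ to $Q_j$ is followed by a switch-over time $S_j$ with LST $\widetilde S_j$. Switch-over times are independent of each other and of the arrivals, and $s=\sum_jE(S_j)\in(0,\infty)$. We call $V_j$ *period* $2j-1$ and $S_j$ period $2j$.

Arrivals are driven by a phase process $J(t)\in\{1,\dots,m\}$. A batch has a composition $\boldsymbol k=(k_1,\dots,k_N)\ne0$, taken from a set $\mathcal K$, and a work vector $y\in\mathbb R_+^N$. Here $y_l$ is the total service time of its $k_l$ customers in $Q_l$.

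- The phase moves from $a$ to $b\neq a$ without an arrival at rate $(D_0)_{ab}$.
- It moves from $a$ to $b$, possibly $b=a$, together with a batch $(\boldsymbol k,y)$ at rate $D_{\boldsymbol k}(dy)_{ab}$.

Service times within a batch may thus depend on each other and on the phase. Write $D_A=\sum_{\boldsymbol k\in A}D_{\boldsymbol k}$ and $D=D_{\mathcal K}$, a finite measure. The diagonal of $D_0$ makes $G=D_0+D(\mathbb R_+^N)$ a generator. We assume that $G$ is irreducible, with stationary row vector $\pi$. With $\mathbf1$ a column of ones, set

$$\lambda_A=\pi D_A(\mathbb R_+^N)\mathbf1,\qquad \lambda=\lambda_{\mathcal K},\qquad \rho_l=\pi\int y_lD(dy)\,\mathbf1 .$$

We assume $\rho_l>0$ for all $l$ and $\rho=\sum_l\rho_l<1$. The model of [8] has $m=1$ and independent service times.

An *exhaustive* visit lasts until the queue is empty. A *locally-gated* visit, or gated visit for short, serves the customers found at its start. Under *globally-gated* service a cycle serves the customers who were present when $V_1$ began. The steady-state law of the batch sojourn-time $T$ is the long-run distribution over arriving batches, and $\widetilde T$ is its LST. As in [8], for $j\le i\le j+N-1$ let

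$$\mathcal K_{j,i}=\{\boldsymbol k\in\mathcal K: k_i>0,\ k_l=0\text{ for }i<l\le j+N-1\}.$$

For fixed $j$ these sets partition $\mathcal K$.

We write $|x|=\sum_lx_l$, $\|u\|=\max_l|u_l|$, and $e_l$ for a unit vector. The letters $c,C$ denote positive constants. The row vector $E[Y;J]$ has entries $E[Y1_{\{J=b\}}]$, and it becomes a matrix when we also condition on the initial phase.

Let $X(t)$ be the work vector and $\nu(t)$ the number of batches arriving in $(0,t]$. With $\widetilde D_A(u)=\int e^{-u\cdot y}D_A(dy)$,

$$E[e^{-u\cdot X(t)};J(t)]=e^{-\Phi(u)t},\qquad \Phi(u)=-D_0-\widetilde D(u).\tag{1}$$

We use two further standard facts [1, Chapter XI]. First, $X_l(t)/t\to\rho_l$ almost surely. Second, $X_l(t)-\rho_lt$ becomes a martingale after adding a suitable function of $J(t)$. The same holds for batch counts.

Finally, $u^{j\leftarrow z}$ is $u$ with its $j$th entry replaced by $z$. If $f(u)=\int e^{-u\cdot x}\zeta(dx)$ is the transform of a vector- or matrix-valued measure, we also substitute a square matrix $M$:

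$$f(u^{j\leftarrow M})=\int e^{-\sum_{l\ne j}u_lx_l}\,\zeta(dx)\,e^{-Mx_j}.\tag{2}$$

If $M$ is diagonalizable, with eigenvalues $z_r$ and spectral projections $\Pi_r$, this is the finite sum $\sum_rf(u^{j\leftarrow z_r})\Pi_r$. Jordan blocks add derivatives of $f$.

## 3 Exhaustive and locally-gated service

In this section each queue is either exhaustive or gated. Section 3.1 determines the workload at embedded epochs, Section 3.2 the LST of $T$, and Section 3.3 the product formula and the moments. The arguments also cover $N=1$ if the single queue is gated, which we use in Section 4.

### 3.1 The joint workload distribution

Let a visit to $Q_j$ start with workload vector $x$. A gated visit lasts $x_j$. An exhaustive visit ends at the first zero of $x_j+X_j(t)-t$. The workload at the end is $x^{j\leftarrow0}+Z$, where $Z$ is $X(V_j)$ in the gated case and $X(V_j)^{j\leftarrow0}$ in the exhaustive case.

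Optional stopping at $\min(V_j,t)$ gives $E(V_j)\le(x_j+C)/(1-\rho_j)$ for an exhaustive visit. Hence in both cases

$$E(Z_l)\le a_{jl}x_j+C,\qquad E(\nu(V_j))\le C(1+x_j).\tag{3}$$

Here $a_{jl}=\rho_l$ if $Q_j$ is gated, and $a_{jl}=1_{\{l\ne j\}}\rho_l/(1-\rho_j)$ if it is exhaustive. Note that $\sum_la_{jl}\le\rho$.

The next proposition is the multi-queue form of a known busy-period argument; see [16].

**Proposition 1.** *For $\operatorname{Re}u\ge0$ we have $E[e^{-u\cdot Z};J(V_j)]=e^{-M_j(u)x_j}$. If $Q_j$ is gated, $M_j=\Phi$. If it is exhaustive, $M_j(u)$ is the limit of*

$$M^{(n+1)}=\Phi(u^{j\leftarrow M^{(n)}}),\tag{4}$$

*where $e^{-M^{(0)}y}$ is read as $1_{\{y=0\}}I$. The limit satisfies $M_j=\Phi(u^{j\leftarrow M_j})$.*

*Proof.* The gated case is (1). In an exhaustive visit, $V_j$ and $Z$ do not depend on the order of service, so let the server use preemptive last-come-first-served order. Give the initial work depth 1, and give depth $n+1$ to work that interrupts work of depth $n$.

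Let $U^{(n)}(x_j)$ be the required expectation, restricted to the event that no positive amount of work has depth above $n$. Conditioning on the first batch gives

$$U^{(n+1)}(x)=e^{D_0x}+\int_0^xe^{D_0t}B_nU^{(n+1)}(x-t)\,dt,\qquad B_n=\int e^{-\sum_{l\ne j}u_ly_l}D(dy)\,U^{(n)}(y_j).$$

The unique locally bounded solution is $e^{(D_0+B_n)x}$. By induction, $U^{(n)}(x)=e^{-M^{(n)}x}$. The visit contains finitely many batches, so dominated convergence applies, first to $U^{(n)}$ and then to $B_n$. ∎

Let $F_p(u)=E[e^{-u\cdot x};J]$ be the steady-state transform of workload and phase at the start of period $p$. By (1) and Proposition 1, the periods act on such transforms through the operators

$$\mathcal L_{2j-1}f(u)=f(u^{j\leftarrow M_j(u)}),\qquad \mathcal L_{2j}f(u)=f(u)\,\widetilde S_j(\Phi(u)).\tag{5}$$

**Theorem 1.** *The chain $(x,J)$ at the starts of $V_1$ has a unique stationary law, with $E|x|<\infty$. The mean cycle length is $s/(1-\rho)$. Moreover, $F_{p+1}=\mathcal L_pF_p$ and*

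$$F_1=\lim_{n\to\infty}(\mathcal L_{2N}\cdots\mathcal L_1)^n\pi,\tag{6}$$

*where $\pi$ is regarded as a constant function. The convergence is geometric and uniform on $\operatorname{Re}u\ge0$.*

*Proof.* We use Harris' theorem [9]. Suppose a Markov kernel maps a function $W\ge0$ to at most $\theta W+C$ with $\theta<1$, and has a uniform minorization on every set $\{W\le R\}$. Then it has a unique stationary law, $W$ is integrable under that law, and convergence from each state is geometric in total variation.

Take $W=|x|=\mathbf1\cdot x$ and condition backwards through a cycle. By (3), each coefficient $u_j$ of the linear function $u\cdot x$ is replaced once, by $\sum_la_{jl}u_l\le\rho$. So the mean total work after a cycle is at most $\rho|x|+C$.

From $|x|\le R$, a cycle without phase transitions or arrivals has probability bounded below, and it leaves no work. From each of the $m$ states without work, the state $(0,1)$ is reached in two cycles with positive probability: let the phase move to 1 during a switch-over of the first cycle, and let nothing happen afterwards. Harris' theorem therefore applies to the three-cycle kernel. This gives the stationary law and (6), because $\pi$ is the transform of an empty system.

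The stationary sequence of cycles is ergodic. The $n$th cycle ends at a time $t_n$ equal to the accumulated switch-over time plus $|X(t_n)|+|x(0)|-|x(t_n)|$. Dividing by $n$ gives the mean cycle length. ∎

### 3.2 Batch sojourn-time distribution

As in [8], we condition on the period in which a batch arrives, and we ignore later arrivals at the queue where it finishes. Two tools of [8] are no longer available: arrivals need not see time averages, and customers do not generate independent descendants. Instead, we record the arrival of the batch in a doubled phase space.

Fix a queue $Q_i$, a set $A\subseteq\mathcal K$, and $\omega$ with $\operatorname{Re}\omega\ge0$. A *history* is a sample path together with the choice of at most one *tagged* batch from $A$. All work for $Q_i$ that arrives after the tagged batch is discarded. The weight of a history is

$$\exp\big(-\omega\cdot\text{time since the tag}-u\cdot\text{admitted work not yet served}\big).$$

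The extended phase consists of $J$ and a flag showing whether the tag has been placed. Define

$$\boldsymbol\Phi(u)=\begin{pmatrix}\Phi(u)&-\widetilde D_A(u)\\0&\omega I+\Phi(u^{i\leftarrow0})\end{pmatrix}.\tag{7}$$

Over a time $t$ in which no newly arrived work is served, the expected total weight of the histories between two extended phases is the corresponding entry of $e^{-\boldsymbol\Phi(u)t}$. Indeed, its upper right block is

$$\int_0^te^{-\Phi(u)t'}\,\widetilde D_A(u)\,e^{-(\omega I+\Phi(u^{i\leftarrow0}))(t-t')}\,dt',$$

which integrates over the time $t'$ of the tag. This use of triangular exponentials goes back to Van Loan [17].

**Proposition 2.** *Over a visit to $Q_j$ that starts with work $x_j$ in that queue, the matrix of expected total weights is $e^{-\boldsymbol M_j(u)x_j}$. If $Q_j$ is gated, $\boldsymbol M_j=\boldsymbol\Phi$. If it is exhaustive, $\boldsymbol M_j$ is the limit of (4) with $\boldsymbol\Phi$ in place of $\Phi$. The matrix $\boldsymbol M_j$ is block upper triangular, with upper left block $M_j$.*

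*Proof.* Only the exhaustive case remains. Repeat the proof of Proposition 1, summing over histories. The matrix $D_0$ becomes $\operatorname{diag}(D_0,D_0-\omega I)$. At the first batch, an untagged history stays untagged or places the tag, and a tagged history discards $y_i$. These three possibilities give the three nonzero blocks of (7).

For each choice of the tag, the end of a sub-busy period is a stopping time, so the expected weights multiply as before. Discarding work cannot lengthen the visit. The total weight is therefore at most $1+\nu(V_j)$ in modulus, and (3) justifies both uses of dominated convergence. ∎

We can now define operators $\mathcal L_p^\sharp$, which place the tag in period $p$, and $\mathcal L_p^\flat$, which carry a tagged history through period $p$. For row vectors $f,g$ of length $m$,

$$\big(\mathcal L_pf,\ \mathcal L_p^\sharp f+\mathcal L_p^\flat g\big)(u)=\begin{cases}(f,g)(u^{j\leftarrow\boldsymbol M_j(u)}),&p=2j-1,\\ (f,g)(u)\,\widetilde S_j(\boldsymbol\Phi(u)),&p=2j.\end{cases}\tag{8}$$

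Let $j(p)$ be the first queue in which a customer arriving in period $p$ can be served. Thus $j(2q-1)=q$ if $Q_q$ is exhaustive. In all other cases, $j(2q-1)=q+1$ and $j(2q)=q+1$.

**Theorem 2.** *For every mixture of exhaustive and locally-gated queues and $\operatorname{Re}\omega\ge0$,*

$$\widetilde T(\omega)=\frac{1-\rho}{\lambda s}\sum_{p=1}^{2N}\ \sum_{i=j(p)}^{j(p)+N-1}\big(\mathcal L^\flat_{2i-1}\cdots\mathcal L^\flat_{p+1}\mathcal L_p^\sharp F_p\big)(0)\,\mathbf1.\tag{9}$$

*The operators in the term $(p,i)$ are formed with $Q_i$ and $A=\mathcal K_{j(p),i}$, and there is no factor $\mathcal L^\flat$ if $p=2i-1$. For batches of a specific composition $\boldsymbol k$ with $\lambda_{\{\boldsymbol k\}}>0$, replace $A$ by $A\cap\{\boldsymbol k\}$ and $\lambda$ by $\lambda_{\{\boldsymbol k\}}$.*

*Proof.* By Theorem 1, a stationary cycle contains $\lambda s/(1-\rho)$ batches on average. By the ergodic theorem, this number times $\widetilde T(\omega)$ is the expected sum of $e^{-\omega T}$ over the batches of one cycle. Split that sum according to the arrival period $p$ and the set $\mathcal K_{j(p),i}$ containing the batch.

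Such a batch finishes in period $2i-1$. Tag it and discard the later work for $Q_i$. This changes neither the earlier periods nor the service of anyone ahead of its last customer. That customer now becomes the last one served in period $2i-1$. So, in the tagged history, $T$ is exactly the time from the tag to the end of that period.

By Proposition 2 and the Markov property at the ends of periods, $\mathcal L^\flat_{2i-1}\cdots\mathcal L_p^\sharp F_p(u)$ is the expected sum, over these batches, of $e^{-\omega T-u\cdot x}$. Here $x$ is the final workload of the history, and the entries correspond to its final phase. Setting $u=0$ and summing over phases gives (9). The argument for a specific $\boldsymbol k$ is the same. ∎

**Remark 1.** Take the model of [8], with batch generating function $\widetilde K$ and service time LSTs $\widetilde B_l$. Then $\Phi(u)=\lambda-\lambda\widetilde K(z)$ with $z_l=\widetilde B_l(u_l)$. By (4), an exhaustive visit replaces $z_j$ by a root of

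$$\psi=\widetilde B_j\big(\lambda-\lambda\widetilde K(z^{j\leftarrow\psi})\big),$$

as in the Lévy-driven setting of [5]. Equations (2) and (21) of [8] instead evaluate the busy-period LST $\widetilde{BP}_j$ at $\lambda-\lambda\widetilde K(z^{j\leftarrow1})$. The two agree if no batch joins both $Q_j$ and another queue, but not in general. For $\widetilde K(z)=z_1z_2$, a busy period of $Q_1$ sees no arrival at $Q_2$ with probability $\widetilde B_1(\lambda)$, whereas [8] gives the smaller value $\widetilde{BP}_1(\lambda)$. Theorem 2 accounts for this dependence.

### 3.3 Mean batch sojourn-time and higher moments

For $m=1$, the limit (6) is an infinite product. For $m>1$, every substitution splits over up to $m$ eigenvalues, so the number of terms grows exponentially. We now show that at high load one eigenvalue suffices, and we determine the order of the error.

**Assumption (H).** We have $D_0=\rho\hat D_0$ and $D_{\boldsymbol k}=\rho\hat D_{\boldsymbol k}$ for a fixed arrival process with load one. For some $c_0>0$, both $\int e^{c_0|y|}\hat D(dy)$ and all $E(e^{c_0S_j})$ are finite.

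Put $\varepsilon=1-\rho$ and $\hat\rho_l=\rho_l/\rho$. From now on $\varepsilon$ is sufficiently small, and constants do not depend on $\rho$.

Let $\sigma^2=\lim_t\operatorname{Var}|X(t)|/t$ at load one. This is the mean rate of squared jumps of the martingale associated with $|X(t)|-t$. It is positive, because that martingale decreases between jumps. Define

$$\delta=\frac12\Big(1+\sum_{l\text{ gated}}\hat\rho_l^2-\sum_{l\text{ exhaustive}}\hat\rho_l^2\Big),\qquad \alpha=\frac{2s\delta}{\sigma^2}.\tag{10}$$

For Poisson input, $\alpha$ is the shape parameter of the known gamma limit at polling instants [11].

For a stretch of at most $4N$ consecutive periods, let $\Xi$ be the sum of its initial total work $|x|$, its duration, the arriving work and the number of arriving batches.

**Lemma 1.** *Under (H), $E[e^{\kappa\Xi}\mid x,J]\le Ce^{C\kappa|x|}$ for all sufficiently small $\kappa\ge0$.*

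*Proof.* For one period, Jensen's inequality shows that it is enough to find a single $\kappa>0$ with a bound $Ce^{C|x|}$. For small $\kappa,\xi\ge0$ consider the Markov additive process

$$Y(t)=\kappa\big(t+|X(t)|+\nu(t)\big)+\xi\big(X_j(t)-t\big).$$

Its Perron exponent is $\psi=-\xi(1-\rho_j)+O(\kappa+\xi^2)$. The process $e^{Y(t)-\psi t}g(J(t))$ is a martingale for a positive eigenvector $g$ close to $\mathbf1$ [1, Chapter XI].

Taking $\xi=0$ settles switch-overs and gated visits. For an exhaustive visit we have $\rho_j\le\hat\rho_j<1$, so we can fix $\xi>0$ and then $\kappa>0$ with $\psi\le0$. Stop at $V_j$, where $X_j(t)-t=-x_j$, and apply Fatou's lemma.

For several periods, condition backwards and reduce $\kappa$. This works because the work at the end of a period is at most that period's $\Xi$. ∎

**Principal eigenvalues.** By Lemma 1, the proofs of Propositions 1 and 2 remain valid on a fixed polydisc $\|u\|,|\omega|\le r$. There $\boldsymbol M_j$ is analytic and bounded.

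At the origin, each diagonal block $M$ of $\boldsymbol M_j$ or $\boldsymbol\Phi$ is minus a generator. The entries of $e^{-M}$ are bounded away from zero, since the phase can move to any state in half a time unit and then stay there. These generators therefore lie in a compact set of irreducible generators.

After reducing $r$, each diagonal block has one simple eigenvalue of size $O(\|u\|+|\omega|)$, which we call *principal*. Its other eigenvalues have real part above a constant $2\gamma>0$. The spectral projections $\Pi_j$ of $M_j$ and $\boldsymbol\Pi_j$ of $\boldsymbol M_j$ onto the principal eigenvalues are analytic and bounded, and

$$\|e^{-\boldsymbol M_jx}(I-\boldsymbol\Pi_j)\|\le Ce^{-\gamma x},\qquad x\ge0.\tag{11}$$

Let $\phi(u)$ and $h(u)$ be the principal eigenvalue and right eigenvector of $\Phi(u)$, with $\pi h=1$. Then $h(0)=\mathbf1$. The first two derivatives of $\phi$ at $0$ are given by the asymptotic mean and covariance of $X$ [1, Chapter XI]. Thus

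$$\hat\rho\cdot u-\phi(u)=\varepsilon\,\hat\rho\cdot u+\tfrac12\rho\,u^{\mathsf T}\Sigma u+O(\|u\|^3),\qquad \mathbf1^{\mathsf T}\Sigma\mathbf1=\sigma^2.\tag{12}$$

Let $\mu_q(u)$ be the principal eigenvalue of $M_q(u)$, and put $\tau_qu=u^{q\leftarrow\mu_q(u)}$. Write $u^*=u$ if $Q_q$ is gated and $u^*=\tau_qu$ if it is exhaustive. Then

$$M_q(u)h(u^*)=\mu_q(u)h(u^*),\qquad \mu_q(u)=\phi(u^*)=\sum_la_{ql}u_l+O(\|u\|^2).\tag{13}$$

For an exhaustive queue, this follows by applying both sides of $M_q=\Phi(u^{q\leftarrow M_q})$ to the principal eigenvector of $M_q$.

**Orbits.** Fix $j$, and define $u^{(0)}=u$ and $u^{(n)}=\tau_{j-n}u^{(n-1)}$. If $\|u\|\le c\varepsilon$ with $c$ small, (13) gives $|\mu_q(u)|\le(1-\varepsilon/2)\|u\|$. Therefore

$$\|u^{(n)}\|\le(1-\varepsilon/2)^{\lfloor n/N\rfloor}\|u\|,\qquad \sum_n\|u^{(n)}\|\le2Nc.\tag{14}$$

For any small $u$, put $\eta(u)=\varepsilon\|u\|+\|u\|^2$. Up to $O(\eta(u))$, the map $\tau_q$ replaces $u_q$ by a fixed weighted average of the coordinates, with positive weight on every $u_l$, $l\ne q$. Hence $u^{(N)}=Pu+O(\eta(u))$ for a stochastic matrix $P$ that does not depend on $\rho$.

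Column $j$ of $P$ is positive. Indeed, the first $N-1$ steps give every other coordinate a positive weight on $u_j$, and the last step averages over these. So $P$ contracts the spread $\Delta(u)=\max_{l,l'}|u_l-u_{l'}|$ by a factor $\theta<1$. Consequently, for $1\le n\le N$,

$$\Delta(u^{(N)})\le\theta\Delta(u)+C\eta(u),\qquad \|u^{(n)}-u^{(n-1)}\|\le C\big(\Delta(u)+\eta(u)\big).\tag{15}$$

Let $f$ and $f'$ be the transforms at the starts of $V_q$ and $V_{q+1}$, for any initial law. For small real $u$,

$$f'(u)h(u)=\widetilde S_q(\phi(u))\,e^{O(\|u-\tau_qu\|)}\,f(\tau_qu)h(\tau_qu),\tag{16}$$

where both sides may be infinite. To see this, multiply (5) by $h(u)$, replace $h(u)$ by $h(u^*)$, use (13), and replace $h(u^*)$ by $h(\tau_qu)$. All matrices involved are nonnegative and $h$ is close to $\mathbf1$, so each replacement costs a factor $e^{O(\|u-\tau_qu\|)}$.

The non-principal eigenvalues matter only during short visits. The next proposition measures how rare a small workload is.

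**Proposition 3.** *Under (H) there is $v_0>0$ such that, at any visit beginning in steady state,*

$$E(e^{-v|x|})=e^{O(v)}\Big(1+\frac{\sigma^2v}{2\varepsilon}\Big)^{-\alpha},\qquad 0<v\le v_0,\tag{17}$$

*uniformly in $\varepsilon$.*

*Proof.* Define the fluid workload vector $w^q$ by

$$w^q_l=\hat\rho_l\Big(\hat\rho_l1_{\{Q_l\text{ gated}\}}+\sum_{k=l+1}^{q-1}\hat\rho_k\Big),\qquad l=q-N,\dots,q-1.$$

Then $|w^q|=\delta$ and $w^{q+1}=w^q+\hat\rho_q(\hat\rho-e_q)$. Moreover, $w_q^q=\hat\rho_q$ for a gated queue and $w_q^{q+1}=0$ for an exhaustive one. In either case (13) yields

$$w^{q+1}\cdot u-w^q\cdot\tau_qu=\hat\rho_q\big(\hat\rho\cdot u^*-\phi(u^*)\big).\tag{18}$$

Consider the start of $V_j$ and the orbit of $u=v\mathbf1$. For $k\ge0$ let

$$\bar v_k=w^j\cdot u^{(kN)}/\delta,\qquad \Delta_k=\Delta(u^{(kN)}),\qquad g_k=\bar v_k(\varepsilon+\bar v_k).$$

Thus $\bar v_k$ is an average of the coordinates of $u^{(kN)}$, with $\bar v_0=v$ and $\Delta_0=0$. We claim that $0<\bar v_k\le v$ and $\Delta_k\le Lg_k$ for a constant $L$.

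Assume this for $k$, with $\varepsilon+v$ small in terms of $L$. Then $\|u^{(kN)}\|\le2\bar v_k$. By (15), the next $N$ points of the orbit equal $\bar v_k\mathbf1+O(g_k)$. Summing (18) over these $N$ steps and using (12) gives

$$\delta(\bar v_k-\bar v_{k+1})=\bar v_k\big(\varepsilon+\tfrac12\sigma^2\bar v_k\big)\big(1+O(\varepsilon+\bar v_k)\big).\tag{19}$$

Hence $0<\bar v_{k+1}<\bar v_k$ and $g_{k+1}=g_k(1+O(\varepsilon+v))$. By (15), $\Delta_{k+1}\le(\theta L+C_1)g_k$, where $C_1$ does not depend on $L$. Choosing $L=2C_1/(1-\theta)$ closes the induction.

By (19), $\bar v_k\downarrow0$ and $\sum_kg_k=O(v)$. The total length $\sum_n\|u^{(n)}-u^{(n-1)}\|$ of the orbit is therefore $O(v)$. In the $k$th cycle the factors $\widetilde S_q$ in (16) multiply to $\exp(-s\bar v_k+O(g_k))$. Iterating (16) in steady state, we find

$$-\log E(e^{-v|x|})=s\sum_k\bar v_k+O(v)=s\delta\sum_k\frac{\bar v_k-\bar v_{k+1}}{\varepsilon+\sigma^2\bar v_k/2}+O(v).$$

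On $[\bar v_{k+1},\bar v_k]$ the function $1/(\varepsilon+\sigma^2t/2)$ varies by $O(g_k/(\varepsilon+\bar v_k)^2)=O(1)$. So the last sum differs from $\int_0^v(\varepsilon+\sigma^2t/2)^{-1}dt$ by $O(v)$. This proves (17). ∎

**Lemma 2.** *Under (H), the following hold in steady state at the start of a visit to $Q_l$.*

*(a) $E(e^{c\varepsilon|x|})\le C$ for some $c>0$.*

*(b) Let $\Xi$ refer to the preceding cycle. For each fixed $\gamma>0$ there is $\kappa>0$ with $E(e^{\kappa\Xi-\gamma x_l})\le C\varepsilon^\alpha$.*

*Proof.* (a) Start the system empty and iterate (16) from $u=-c\varepsilon\mathbf1$. By (14), the result is bounded uniformly in the number of cycles. Now pass to the limit using Theorem 1.

(b) Let $x^0$ be the workload one cycle earlier, and take $j=l$. Choose a small fixed $\gamma_1\le2\gamma$. Since column $l$ of $P$ is positive, the orbit of $u=\gamma_1e_l$ satisfies $u^{(N)}\ge\gamma_2\mathbf1$ for a constant $\gamma_2>0$. Applying (16) $N$ times gives

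$$E[e^{-2\gamma x_l}\mid x^0,J]\le Ce^{-\gamma_2|x^0|}.$$

By Cauchy–Schwarz and Lemma 1, $E[e^{\kappa\Xi-\gamma x_l}\mid x^0,J]\le Ce^{-\gamma_2|x^0|/4}$ for small $\kappa$. Proposition 3 completes the proof. ∎

**The product formula.** The *principal part* of a visit operator is obtained by keeping only the principal eigenvalues in (8). That is, we replace $(f,g)(u^{j\leftarrow\boldsymbol M_j})$ by

$$\frac1{2\pi\mathrm i}\oint(f,g)(u^{j\leftarrow z})\,(zI-\boldsymbol M_j)^{-1}dz,\tag{20}$$

where the contour encloses just those eigenvalues. For a transform, this amounts to replacing $e^{-\boldsymbol M_jx_j}$ by $e^{-\boldsymbol M_jx_j}\boldsymbol\Pi_j$. A superscript $\circ$ marks principal parts. Switch-over operators are left unchanged.

By (13) we can write $\Pi_q(u)\widetilde S_q(\Phi(u))=h(u^*)b_q(u)$, where $b_q$ is an analytic row vector with $b_q(0)\mathbf1=1$. Let $h_n$ and $b_{(n)}$ be these two factors for $q=j-n$ at the point $u^{(n-1)}$. For $\|u\|\le c\varepsilon$ define

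$$F^\circ_{2j-1}(u)=\Big(\prod_{n\ge1}b_{(n+1)}h_n\Big)\,b_{(1)},\qquad F^\circ_{2j}=\mathcal L^\circ_{2j-1}F^\circ_{2j-1}.\tag{21}$$

The factors are scalars of the form $1+O(\|u^{(n-1)}\|)$. By (14), the product converges uniformly and its partial products are bounded. Clearly $F^\circ_{p+1}=\mathcal L_p^\circ F_p^\circ$.

**Proposition 4.** *Under (H), on $\|u\|\le c\varepsilon$ we have $F_p-F_p^\circ=O(\varepsilon^\alpha)$. For odd $p$, more precisely, $F_p-F_p^\circ=d_p+O(\varepsilon^{\alpha+1})$, where the vector $d_p=O(\varepsilon^\alpha)$ does not depend on $u$.*

*Proof.* Let $\zeta_q$ be the measure with transform $F_{2q-1}$, and set

$$R_q(u)=\int e^{-\sum_{l\ne q}u_lx_l}\,\zeta_q(dx)\,e^{-M_q(u)x_q}\big(I-\Pi_q(u)\big).$$

By (11) and Lemma 2(b), $R_q$ is analytic and $O(\varepsilon^\alpha)$ on a polydisc of *fixed* radius. Also $R_q(u)h(u^*)=0$. On $\|u\|\le c\varepsilon$, Lemma 2(a) gives $F_{2q}=\mathcal L_{2q-1}^\circ F_{2q-1}+R_q$.

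Put $R^{(n)}=R_{j-n}(u^{(n-1)})\widetilde S_{j-n}(\Phi(u^{(n-1)}))$. Iterate the laws of motion, and use that $F_{2(j-n)-1}(u^{(n)})h_n\to1$. This gives

$$F_{2j-1}(u)-F_{2j-1}^\circ(u)=R^{(1)}+\sum_{n\ge2}\big(R^{(n)}h_{n-1}\big)\Big(\prod_{k=1}^{n-2}b_{(k+1)}h_k\Big)b_{(1)}.$$

The terms of the series are smaller than they first appear. The vector $h_{n-1}$ differs from $h(u^{(n-1)})$ by $O(\|u^{(n-1)}-u^{(n-2)}\|)$. The latter is an eigenvector of $\widetilde S_{j-n}(\Phi(u^{(n-1)}))$. It differs by $O(\|u^{(n)}-u^{(n-1)}\|)$ from $h_n$, which $R_{j-n}(u^{(n-1)})$ annihilates. Hence the series is at most $C\varepsilon^\alpha$ times the total length of the orbit.

By (14), $\sum_k\eta(u^{(kN)})=O(\varepsilon)$, and $\Delta(u)=O(\varepsilon)$. Summing the first inequality in (15) gives $\sum_k\Delta(u^{(kN)})=O(\varepsilon)$. The second then shows that the total length is $O(\varepsilon)$. So the series is $O(\varepsilon^{\alpha+1})$.

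Finally, Cauchy's estimate on the fixed polydisc shows that $R^{(1)}$ differs from its value at $0$ by $O(\varepsilon^{\alpha+1})$. This proves the claim for odd $p$. For even $p$, use $F_{2q}-F^\circ_{2q}=R_q+\mathcal L^\circ_{2q-1}(F_{2q-1}-F^\circ_{2q-1})$. ∎

Let $\widetilde T^\circ$ be the right-hand side of (9), with $F_p$ replaced by $F_p^\circ$ and every operator by its principal part. For $m=1$ it equals $\widetilde T$.

**Theorem 3.** *Assume (H). There are $c_1,C>0$ such that, for all sufficiently small $\varepsilon$,*

$$|\widetilde T(\omega)-\widetilde T^\circ(\omega)|\le C\varepsilon^{\alpha+1}\qquad\text{for complex }|\omega|\le c_1\varepsilon.\tag{22}$$

*Consequently, the numbers $t_n^\circ=(-1)^n\,\frac{d^n}{d\omega^n}\widetilde T^\circ(0)$ satisfy*

$$|E(T^n)-t_n^\circ|\le C\,n!\,c_1^{-n}\,\varepsilon^{\alpha+1-n},\qquad n\ge1.$$

*Given the Taylor coefficients of the matrices $\boldsymbol M_j$, each $t_n^\circ$ is determined by finitely many nonsingular linear systems. For the mean these have $O(mN^2)$ unknowns.*

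*Proof.* By Lemmas 1 and 2(a), $E(e^{c_2\varepsilon\Xi})<\infty$ for some $c_2>0$. All sums over histories thus converge absolutely when $\|u\|$ and $|\omega|$ are at most a small multiple of $\varepsilon$. So (9) holds on the disc in (22).

Fix $(p,i)$. Write $L_0=\mathcal L_p^\sharp$, and let $L_1,\dots,L_n$ be the subsequent operators in (9). Then

$$L_n\cdots L_0F_p-L_n^\circ\cdots L_0^\circ F_p^\circ=L_n^\circ\cdots L_0^\circ(F_p-F_p^\circ)+\sum_{k=0}^nL_n^\circ\cdots L_{k+1}^\circ(L_k-L_k^\circ)L_{k-1}\cdots L_0F_p .$$

We show that every term, evaluated at $u=0$ and multiplied by $\mathbf1$, is $O(\varepsilon^\alpha)$. For $k\ge1$, the value $L_k^\circ f(u)$ is $f(u')$ times a bounded matrix, with $\|u'\|\le C(\|u\|+|\omega|)$. Hence only arguments of size $O(|\omega|)$ occur, apart from the variable $z$ in (20).

*The first term.* If $p$ is even, $L_0^\circ$ is multiplication by a bounded matrix, and Proposition 4 applies directly. If $p$ is odd, take the contour $|z|=c\varepsilon$ in (20). For small $c_1$ the principal eigenvalues have modulus at most $c\varepsilon/2$. The diagonal blocks of the resolvent are then $O(\varepsilon^{-1})$, and the off-diagonal block is $O(\varepsilon^{-2})$. The constant $d_p$ of Proposition 4 contributes $(d_p,0)\boldsymbol\Pi_j=O(\varepsilon^\alpha)$. The remainder contributes $O(\varepsilon^{\alpha+1}\cdot\varepsilon^{-2}\cdot\varepsilon)=O(\varepsilon^\alpha)$.

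*The terms with $k=0$ or $k<n$.* Such a term vanishes unless period $p+k$ is a visit, say to $Q_l$. No work of $Q_l$ has been discarded when that visit starts, because $k=0$ or $l\ne i$. Periods $p,\dots,p+k-1$ lie within the preceding cycle. By (11), the term is at most

$$C\,E\big[(1+\Xi)\,e^{C|\omega|\Xi-\gamma x_l}\big],$$

where $\Xi$ refers to that cycle. This is $O(\varepsilon^\alpha)$ by Lemma 2(b).

*The term with $k=n\ge1$.* At $u=0$ the lower right block of $\boldsymbol M_i$ is $\omega I-G$ under either discipline. Its principal eigenvector is $\mathbf1$, so this term vanishes after multiplication by $\mathbf1$.

The prefactor in (9) is $O(\varepsilon)$, which proves (22). Cauchy's inequalities give the bound on the moments.

For the last assertion, compose $F^\circ_{p+1}=\mathcal L^\circ_pF_p^\circ$ over a cycle. This gives $F_1^\circ(u)=F_1^\circ(\tau u)B(u)$, where $\tau(0)=0$, $\|\tau'(0)\|\le\rho$, and $B(0)$ is stochastic. The constant term of $F_1^\circ$ is $b_N(0)$. For $k\ge1$, its homogeneous part $H_k$ of degree $k$ solves

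$$H_k(u)-H_k(\tau'(0)u)B(0)=\text{a polynomial determined by }H_0,\dots,H_{k-1}.$$

The map $H\mapsto H(\tau'(0)\,\cdot)B(0)$ contracts the norm $\sup_{\|u\|\le1}\sum_b|H(u)_b|$ by a factor $\rho^k$. So this finite system is nonsingular. Taking a contour of radius $C|\omega|$ in (20) shows that $H_k$ contributes $O(|\omega|^{k-1})$ to $\widetilde T^\circ$. Thus $t_n^\circ$ requires only $H_0,\dots,H_{n+1}$. ∎

## 4 Globally-gated service

Let $w$ be the total work at the start of a cycle and $S=\sum_jS_j$. The cycle lasts $w+S$, and the work arriving in it is the next value of $w$. Thus $(w,J)$ evolves as in a single gated queue with input $|X|$ and switch-over time $S$. Theorem 1 gives its stationary transform $F$ as the limit of iterating

$$F(v)=F(\Phi(v\mathbf1))\,\widetilde S(\Phi(v\mathbf1)).$$

Under (H), Propositions 3 and 4 apply to this queue with $\delta=1$. Let $F^\circ$ be the corresponding product (21). Let $\boldsymbol\Phi_i$ be the matrix (7) for $Q_i$, $A=\mathcal K_{1,i}$ and $u=\omega(e_1+\dots+e_i)$.

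**Theorem 4.** *Under globally-gated service, for $\operatorname{Re}\omega\ge0$,*

$$\widetilde T(\omega)=\frac{1-\rho}{\lambda s}\sum_{i=1}^N\Big(\prod_{l=1}^{i-1}\widetilde S_l(\omega)\Big)\,(F,0)(\boldsymbol\Phi_i)\,\widetilde S(\boldsymbol\Phi_i)\binom{0}{\mathbf1}.\tag{23}$$

*Define $\widetilde T^\circ$ by replacing $(F,0)(\boldsymbol\Phi_i)$ with the principal part of $(F^\circ,0)(\boldsymbol\Phi_i)$. Under (H), the conclusions of Theorem 3 hold with $\alpha=2s/\sigma^2$.*

*Proof.* Tag a batch from $\mathcal K_{1,i}$ and discard later work for $Q_i$. Its sojourn-time is the sum of three quantities:

- the rest of the current cycle;
- the work admitted to $Q_1,\dots,Q_i$ during that cycle;
- the switch-over times $S_1,\dots,S_{i-1}$ of the next cycle.

The first two give exactly the weight of the history over the cycle. Its expected total is given by $e^{-\boldsymbol\Phi_i(w+S)}$. The third is independent of them. Averaging over $(w,J)$ and $S$, and dividing by the mean number of batches per cycle, gives (23).

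Under (H), the non-principal part of $(F,0)(\boldsymbol\Phi_i)$ is at most $CE(e^{-\gamma w})=O(\varepsilon^\alpha)$, by (11) and Proposition 3. The principal eigenvalues are $O(|\omega|)$. So replacing $F$ by $F^\circ$ in the principal part costs $O(\varepsilon^\alpha)$, exactly as for the first term in the proof of Theorem 3. The rest of that proof is unchanged. ∎

**Remark 2.** For $m=1$, let $z_1,z_2$ be the diagonal entries of $\boldsymbol\Phi_i$, and let $\widetilde C=F\widetilde S$ be the cycle-time LST. The matrix expression in (23) becomes $\widetilde D_A(u)\,(\widetilde C(z_1)-\widetilde C(z_2))/(z_2-z_1)$. The denominator in Theorem 4 of [8] equals $z_2-z_1$ if no batch joins both $Q_i$ and an earlier queue. Otherwise it should be replaced by $z_2-z_1$.

## 5 A symmetrical polling system with Erlang arrivals

We now show that the error in Theorem 3 is really present. Take two gated queues and constant switch-over times $S_1=S_2=d\ge1$. Interarrival times consist of two exponential phases, each with rate $2\rho$. A batch is a single customer, who picks a queue by a fair coin and has an exponential service time $B$ with mean one. Assumption (H) holds.

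**Theorem 5.** *In this system $\alpha=2d$, and*

$$E(T)=\frac{3+6\rho d}{4(1-\rho)}+d+\frac{\beta}{4\rho},\qquad\text{where } c\,\varepsilon^{\alpha}\le\beta\le C\varepsilon^{\alpha}\tag{24}$$

*for small $\varepsilon$. If $2d$ is not an integer, then for every function $g$ meromorphic at $\rho=1$ there is $c_g>0$ with $|E(T)-g(\rho)|\ge c_g\varepsilon^\alpha$ for all small $\varepsilon$.*

*Proof.* Let $\chi=(-1,1)^{\mathsf T}$ and $z=|x|+\chi(J)/4$. In phase 1, $z$ jumps by $1/2$ at rate $2\rho$. In phase 2 it jumps by $B-1/2$ at rate $2\rho$. The mean jump rate is $\rho$ in both phases, and the time-average rate of squared jumps is $3\rho/2$. Thus $\sigma^2=3/2$. Since $\delta=3/4$ and $s=2d$, we get $\alpha=2d$.

Let $\bar z$ be the time average of $z$, and $\bar z_S$ its average over switch-overs, which occupy a fraction $\varepsilon$ of the time. The mean change of $z^2$ over a stationary cycle is zero; Lemmas 1 and 2 supply the required integrability. Hence

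$$2\rho\bar z-2(\bar z-\varepsilon\bar z_S)+\tfrac32\rho=0,\qquad\text{so}\qquad \bar z=\frac{3\rho}{4\varepsilon}+\bar z_S .$$

Let $\beta=E(\chi(J))$ at a visit beginning. By symmetry it is the same for both queues. At the end of $V_1$, the first queue holds the arrivals of $V_1$, and the second holds those of $V_2,S_2,V_1$. The processes $X_l(t)-\rho t/2+\chi(J(t))/8$ are martingales, and a visit has mean length $\rho d/\varepsilon$. The mean of $z$ at that moment is therefore $\beta/4+\frac\rho2(3\rho d/\varepsilon+d)$. Averaging over the next switch-over adds $\rho d/2$, so

$$\bar z_S=\frac\beta4+\frac{3\rho^2d}{2\varepsilon}+\rho d .$$

The time average of $\chi(J)$ is zero, and service times are exponential with mean one. Thus $\bar z$ is the mean number of customers. Little's law now gives the formula in (24).

It remains to bound $\beta$. We have $G\chi=-4\rho\chi$, and $V_2$ begins $x_1+d$ after $V_1$. With $u=(4\rho,0)$ it follows that

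$$\beta=e^{-4\rho d}F_1(u)\chi=e^{-4\rho d}F_4(u)\,e^{-\Phi(u)d}\chi .$$

Put $a^2=\frac12\big(1+\frac1{1+4\rho}\big)$ and $t=2\rho ad$. Then

$$-\Phi(u)=2\rho\begin{pmatrix}-1&1\\a^2&-1\end{pmatrix},\qquad e^{-\Phi(u)d}\chi=e^{-2\rho d}\binom{a^{-1}\sinh t-\cosh t}{\cosh t-a\sinh t}.$$

At $\rho=1$ we have $a=\sqrt{3/5}<0.78$ and $\tanh t\ge\tanh(2a)>0.9$. Both entries are therefore bounded away from zero for $\rho$ near one. So $\beta$ lies between two positive constant multiples of

$$F_4(u)e^{-\Phi(u)d}\mathbf1=E(e^{-4\rho x_1}).$$

Lemma 2(b) bounds this by $C\varepsilon^\alpha$. For the lower bound, note that

$$E\big[e^{-v_0|x|}1_{\{|x|>R\}}\big]\le e^{-v_0R/2}E(e^{-v_0|x|/2}).$$

By Proposition 3, the right-hand side is at most half of $E(e^{-v_0|x|})$ for a large fixed $R$. Hence $\mathbb P(|x|\le R)\ge c\varepsilon^\alpha$, which completes the proof of (24).

Finally, $E(T)-g(\rho)$ is $\beta/(4\rho)$ plus a meromorphic function. That function is either zero or asymptotic to a constant times an integer power of $\varepsilon$. It cannot cancel a term of non-integer order $\alpha$. ∎

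By Cramer's rule, a finite nonsingular linear system with coefficients meromorphic at $\rho=1$ has a meromorphic solution. So for $2d\notin\mathbb Z$ no such system gives $E(T)$ exactly, in contrast with the MVA for Poisson arrivals.

In this example $\boldsymbol M_j=\boldsymbol\Phi$ is analytic in $\rho$, so $t_1^\circ$ is itself meromorphic. Its error is therefore exactly of order $\varepsilon^\alpha$. By Cauchy's inequality, the exponent $\alpha+1$ in (22) cannot be increased either.

## 6 Conclusion and further research

The batch sojourn-time has an exact transform under Markovian batch arrivals, for mixed exhaustive and locally-gated service and for globally-gated service. With exponential moments and a load near one, the product form and the finite moment equations of the Poisson theory survive up to an explicit power of $1-\rho$. The Erlang example shows that this power is optimal in general.

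Several questions remain. The constants in Theorem 3 are not explicit, and computable bounds would show at which loads the product formula becomes accurate. We have not determined the error for heavy-tailed service times, or for long switch-over times at a fixed load. It would also be useful to treat renewal arrivals that are not of phase type.
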